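# Determining the Critical Swarm Size of Small-Step Particle Swarm Optimization Using Large Deviations Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Yin embedded particle swarm optimization (PSO) in a stochastic approximation scheme with step size $\varepsilon$ and asked when its equilibrium is the minimizer of the cost. We show that this can require exponentially many particles, and we find the exact exponent. We consider scalar, damped particles with exact personal and global bests. They start in a fixed compact set, with at least two possible positions, on one side of the minimizer of a continuous, strictly unimodal cost. They are initially at rest or moving downhill. There is a constant $\beta^*\in(0,\infty]$, the value of a planar control problem, with the following property as $\varepsilon\to0$. A swarm of at most $e^{\beta/\varepsilon}$ particles, $\beta<\beta^*$, collapses within a bounded distance and misses every minimizer beyond it. A swarm of at least $e^{\beta/\varepsilon}$ particles, $\beta>\beta^*$, finds a minimizer at any fixed distance. Both statements hold with probability tending to one. We determine when $\beta^*$ is finite and evaluate it in the weakly damped limit. For the coefficients and step size in the simulations of Yuan and Yin, without their added noise, every swarm of at most $10^{13}$ particles has finite expected range on an infinite slope.

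## I. Introduction

Particle swarm optimization [2] minimizes a cost $F$ by moving $r$ particles. Each is pulled toward the best point it has visited and toward the best point the swarm has visited. With the inertia weight $w$ of Shi and Eberhart [3], a scalar particle obeys

$$V^i_{n+1}=wV^i_n+c_1\xi^i_{1,n}(\mathrm{Pr}^i_n-X^i_n)+c_2\xi^i_{2,n}(\mathrm{Pg}_n-X^i_n),\qquad X^i_{n+1}=X^i_n+V^i_{n+1}.\tag{1}$$

The $\xi$'s are independent and uniform on $(0,1)$, and

$$\mathrm{Pr}^i_n\in\arg\min\{F(x):x\in\{X^i_0,\dots,X^i_n\}\},\qquad \mathrm{Pg}_n\in\arg\min\{F(x):x\in\{\mathrm{Pr}^1_n,\dots,\mathrm{Pr}^r_n\}\}.\tag{2}$$

Yuan and Yin [1] introduced a step size $\varepsilon$ and modeled the two attractors as functions of the current state and a noise. They obtained an ordinary differential equation (ODE) limit, convergence to its equilibrium, and fluctuations of order $\sqrt\varepsilon$. In their experiments, suitable parameters placed the equilibrium at the optimum of low-dimensional unimodal costs. They left open the conditions under which this happens.

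Several works treat the exact records (2). Lehre and Witt [4] proved that one or two particles can stop short of the minimizer of $x^2$, and they expected their argument to extend to larger swarms. Schmitt and Wanka [5] proved convergence to a local optimum in one dimension for parameters under which a swarm running down a slope does not stop. Their experiments [6] show that this property depends on $r$: one parameter set stops with two particles and runs with three. Raß, Schmitt, and Wanka [7] explain stagnation in higher dimensions under additional modeling assumptions.

Among recent limit theorems, Bianchi, Dragomir, and Yesbay [8] obtain a small-step limit with exact records, for a fixed number of particles with additive noise and no momentum. The mean-field results [9], [10] use a weighted average in place of the global best. To our knowledge, no earlier work locates the swarm size at which a running swarm ceases to stop.

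We locate it as $\varepsilon\to0$, for the scheme of [1] with the records (2), and for (1) with $1-w\asymp\varepsilon$ and $c_2\asymp\varepsilon^2$. The particles are scalar, and they start on one slope of a unimodal cost, at rest or moving downhill. The critical size is

$$r=\exp\{(\beta^*+o(1))/\varepsilon\},$$

with $\beta^*$ defined in (8). Below this size, a collapse theorem such as that of [1] cannot be strengthened to convergence to an arbitrarily placed minimizer, even for a quadratic cost. Above it, the global best does approach the minimizer.

The mechanism is as follows. On a slope, the global best cancels from the averaged equation for the difference of two particles. Averaging therefore contracts the swarm however the best point moves, and only deviations of the random coefficients from their means can restore the spread. A swarm of $e^{\beta/\varepsilon}$ particles exhibits all deviations of large deviations cost below $\beta$, as in the random energy model [11]. The main difficulty is that the particles oscillate, so their paths are not ordered. We show that the sets of attainable paths are nevertheless ordered by the lead of the best particle. This reduces the problem to a leader moving at constant speed.

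Section II sets up the model. Section III finds the limit that replaces the ODE for exponentially large swarms. Section IV proves the threshold theorem. Section V evaluates the threshold and gives examples, and Section VI lists what remains open.

## II. Formulation

A prime denotes transposition, $|\cdot|$ is the Euclidean or operator norm, and $e_2=(0,1)'$. The letter $K$ denotes a positive constant whose value may change. Unless stated otherwise, it does not depend on $\varepsilon$ or $r$.

With the records (2), updated synchronously, we study

$$\begin{aligned}A^i_n&=b_1\xi^i_{1,n}(\mathrm{Pr}^i_n-X^i_n)+b\,\xi^i_{2,n}(\mathrm{Pg}_n-X^i_n),\\ v^i_{n+1}&=(1-\varepsilon\gamma)v^i_n+\varepsilon A^i_n,\qquad X^i_{n+1}=X^i_n+\varepsilon(\kappa_\varepsilon v^i_n+\vartheta_\varepsilon A^i_n).\end{aligned}\tag{3}$$

**Remark 1.** The scheme of [1] is the case $\gamma=-\kappa_1$, $\kappa_\varepsilon=\kappa_2$, $\vartheta_\varepsilon=1$, $b_1=\chi c_1$, $b=\chi c_2$. Algorithm (1) with $w=1-\varepsilon\gamma$, $c_1=\varepsilon^2b_1$, $c_2=\varepsilon^2b$ is the case $\kappa_\varepsilon=1-\varepsilon\gamma$, $\vartheta_\varepsilon=\varepsilon$, $V=\varepsilon v$.

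The following assumptions are in force throughout.

- **(A1)** The constants $\gamma,b>0$ and $b_1\ge0$ are fixed, and $\varepsilon\gamma<1$. Also $0<\kappa_\varepsilon\to\kappa>0$ and $0\le\vartheta_\varepsilon\to\vartheta\ge0$ as $\varepsilon\to0$.
- **(A2)** The states $(v^i_0,X^i_0)$ are i.i.d. and independent of the $\xi$'s. Their law does not depend on $\varepsilon$ and has compact support $\mathcal Y\subset[0,\infty)\times\mathbb R$. The largest position in $\mathcal Y$ is $x_0$, and $\mathcal Y$ contains a point $\bar y=(\bar v_0,\bar x_0)$ with $\bar x_0<x_0$.
- **(A3)** The cost $F$ is continuous, strictly decreasing on $(-\infty,x^*]$, and strictly increasing on $[x^*,\infty)$, where $x^*>x_0$.

The *slope swarm* is (3) with

$$A^i_n=b\,\xi^i_{2,n}(G_n-X^i_n),\qquad G_n=\max_iX^i_n .$$

It does not depend on $F$. The next reduction is the one used for running swarms in [4], [5].

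**Lemma 2.** The slope swarm has nonnegative velocities and nondecreasing positions. The swarm (2)–(3) has the same states up to and including the first time that $G_n>x^*$. Before that time, $\mathrm{Pg}_n=G_n$.

**Proof.** In the slope swarm $A^i_n\ge0$, which gives the first claim. While all visited points lie in $(-\infty,x^*]$, monotonicity of the positions gives $\mathrm{Pr}^i_n=X^i_n$ and $\mathrm{Pg}_n=G_n$. The rest follows by induction. $\square$

Put $a=b/2$ and $\zeta^i_n=2\xi^i_{2,n}-1$. Let $(\bar v_n,\bar x_n)$ be a reference particle that starts at $\bar y$ and follows the same $G_n$ with $\xi$ replaced by $1/2$. It is not a member of the swarm. For the slope swarm, set

$$z^i_n=(p^i_n,u^i_n)'=(v^i_n-\bar v_n,\;X^i_n-\bar x_n)',\qquad H_n=G_n-\bar x_n .$$

Subtraction gives the closed, positively homogeneous system

$$z^i_{n+1}=z^i_n+\varepsilon\big[M_\varepsilon z^i_n+a\zeta^i_n(H_n-u^i_n)B_\varepsilon\big],\qquad H_n=\max_iu^i_n.\tag{4}$$

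Here $M_\varepsilon,B_\varepsilon$ are obtained by putting $\kappa_\varepsilon,\vartheta_\varepsilon$ in place of $\kappa,\vartheta$ in

$$M=\begin{pmatrix}-\gamma&-a\\ \kappa&-\vartheta a\end{pmatrix},\qquad B=\begin{pmatrix}1\\ \vartheta\end{pmatrix}.$$

The reference particle is recovered from

$$\bar v_{n+1}=(1-\varepsilon\gamma)\bar v_n+\varepsilon aH_n,\qquad \bar x_{n+1}=\bar x_n+\varepsilon(\kappa_\varepsilon\bar v_n+\vartheta_\varepsilon aH_n).\tag{5}$$

The matrix $M$ has negative trace and positive determinant, so it is stable. The pair $(M,B)$ is controllable, since $\det[B,MB]=\kappa+\vartheta\gamma>0$. The analytic function $k(t)=e_2'e^{Mt}B$ has the nonzero Laplace transform

$$\hat k(s)=\frac{\vartheta s+\kappa+\vartheta\gamma}{s^2+(\gamma+\vartheta a)s+a(\kappa+\vartheta\gamma)}.\tag{6}$$

The Cramér function of the uniform law on $(-1,1)$ is

$$I(s)=\sup_\lambda\Big[\lambda s-\log\frac{\sinh\lambda}{\lambda}\Big].$$

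It is even, convex, and finite on $(-1,1)$. It satisfies $I(s)\ge\frac32s^2$, and $I(s)\sim\frac32s^2$ as $s\to0$.

A *control* is a measurable map $\zeta:[0,\infty)\to[-1,1]$. Its cost is $J(\zeta)=\int_0^\infty I(\zeta(t))\,dt$, and $\mathcal C_\beta=\{\zeta:J(\zeta)\le\beta\}$. Note that decreasing $|\zeta|$ pointwise does not increase the cost. Let $z^\zeta=(p^\zeta,u^\zeta)'$ solve

$$\dot z=Mz+a\zeta(1-u)B,\qquad z(0)=0.\tag{7}$$

The critical constant is

$$\beta^*=\inf\{J(\zeta):u^\zeta(t)=1\text{ for some }t\},\qquad\inf\emptyset=\infty.\tag{8}$$

It is a quasipotential in the sense of Freidlin and Wentzell [12]: the least cost of catching a leader that moves at constant speed.

## III. Convergence

For exponentially large swarms, the global best has a deterministic limit that solves a self-consistent control problem.

**Theorem 3.** For each $\beta\in(0,\infty)$ there is a unique continuous function $G^\beta$ such that $G^\beta(t)$ is the supremum of $x(t)$ over all solutions of

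$$\dot v=-\gamma v+a(1+\zeta)(G^\beta-x),\qquad \dot x=\kappa v+\vartheta a(1+\zeta)(G^\beta-x)$$

with $(v(0),x(0))\in\mathcal Y$ and $\zeta\in\mathcal C_\beta$. If $\varepsilon\log r\to\beta$, then $G_{\lfloor t/\varepsilon\rfloor}\to G^\beta(t)$ in probability, uniformly on bounded intervals.

The proof uses two lemmas that are also needed in Section IV. A *cloud* is a nonempty set of pairs $\alpha=(z_0,\zeta)$, where the $\zeta$'s are controls and the points $z_0$ range over a bounded subset of $\mathbb R^2$. Its paths and its *lead* $H$ solve

$$\dot z^\alpha=Mz^\alpha+a\zeta(H-u^\alpha)B,\qquad z^\alpha(0)=z_0,\qquad H=\sup_\alpha u^\alpha .\tag{9}$$

The right side is globally Lipschitz in the supremum norm over $\alpha$. Picard iteration therefore gives a unique locally bounded solution. Write

$$\|\zeta\|_T=\sup_{t\le T}\Big|\int_0^t\zeta\Big|,\qquad d_T\big((z_0,\zeta),(\tilde z_0,\tilde\zeta)\big)=|z_0-\tilde z_0|+\|\zeta-\tilde\zeta\|_T .$$

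The *empirical cloud* consists of the pairs $(z_0^i,\zeta^i)$, where $\zeta^i(t)=\zeta^i_{\lfloor t/\varepsilon\rfloor}$.

**Lemma 4.** Fix $T,\rho>0$. There is a $K$ such that the following hold on $[0,T]$ for all clouds with $|z_0|\le\rho$.

(a) The paths and the lead are bounded by $K$ and are $K$-Lipschitz.

(b) Suppose two clouds have $d_T$-Hausdorff distance less than $\delta$. Then their leads differ by at most $K\delta$, and so do the paths of any two members, one from each, at distance less than $\delta$.

(c) For every $r$ and every realization, $z^i_{\lfloor t/\varepsilon\rfloor}$ differs from the corresponding path of the empirical cloud by at most $K\eta_\varepsilon$, where $\eta_\varepsilon=\varepsilon+|\kappa_\varepsilon-\kappa|+|\vartheta_\varepsilon-\vartheta|$.

**Proof.** Part (a) follows from Gronwall's inequality, since $|H|\le\sup_\alpha|z^\alpha|$.

For (b), let $D(t)$ be the supremum of the path differences over pairs at distance less than $\delta$. The leads differ by at most $D(t)$. Subtracting the integral forms of (9) bounds each path difference by

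$$\delta+K\int_0^tD(s)\,ds+K\Big|\int_0^t(\zeta-\tilde\zeta)(H-u^\alpha)\,ds\Big|.$$

By (a) and integration by parts, the last term is at most $K\delta$. Now apply Gronwall's inequality.

For (c), each $\zeta^i$ is constant between grid points. By (a), the paths of the empirical cloud satisfy (4) with an error at most $K\varepsilon\eta_\varepsilon$ per step. Apply the discrete Gronwall inequality to the maximum over $i$. $\square$

**Lemma 5.** Fix $T,\delta,\beta>0$. There is a $c>0$ such that, for small $\varepsilon$, each of the following has probability at least $1-e^{-c/\varepsilon}$.

(a) If $r\le e^{(\beta+c)/\varepsilon}$, every $\zeta^i$ is within $\delta$ of $\mathcal C_\beta$ in $\|\cdot\|_T$.

(b) If $r\ge e^{(\beta-c)/\varepsilon}$, every point of $(\mathcal Y-\bar y)\times\mathcal C_\beta$ is within $\delta$ of the empirical cloud in $d_T$.

**Proof.** We use Mogulskii's theorem [13, Section 5.1]. It states that the path $t\mapsto\int_0^t\zeta^1$ satisfies the large deviations principle in $C[0,T]$, with speed $1/\varepsilon$ and good rate function $\int_0^TI(\dot\phi)\,dt$.

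The paths at distance at least $\delta$ from the level set of height $\beta$ form a closed set. Since the rate function is good, its infimum on that set exceeds $\beta+3c$ for some $c>0$. The set therefore has probability at most $e^{-(\beta+2c)/\varepsilon}$ for small $\varepsilon$. A union bound gives (a).

For (b), convexity gives $J(\theta\zeta)\le\theta J(\zeta)$ for $\theta\in[0,1]$. By compactness, after decreasing $c$, we can cover $(\mathcal Y-\bar y)\times\mathcal C_\beta$ by finitely many open balls of radius $\delta/2$ centered in $(\mathcal Y-\bar y)\times\mathcal C_{\beta-3c}$. By (A2) and the large deviations lower bound, each ball contains $(z^1_0,\zeta^1)$ with probability at least $e^{-(\beta-2c)/\varepsilon}$. The pairs $(z_0^i,\zeta^i)$ are independent, so some ball is empty with probability at most $K\exp(-e^{c/\varepsilon})$. $\square$

**Proof of Theorem 3.** Subtract the solution with initial state $\bar y$ and control $0$. The equations for $G^\beta$ then become (9) for the cloud $(\mathcal Y-\bar y)\times\mathcal C_\beta$, together with

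$$\dot{\bar v}=-\gamma\bar v+aH,\qquad\dot{\bar x}=\kappa\bar v+\vartheta aH,\qquad G^\beta=\bar x+H.$$

This proves existence and uniqueness. By Lemma 5, the empirical cloud converges in probability to this cloud. By Lemma 4, $H_{\lfloor t/\varepsilon\rfloor}\to H(t)$ uniformly on $[0,T]$ in probability. Finally, (5) is an Euler scheme for $(\bar v,\bar x)$, so $\bar x_{\lfloor t/\varepsilon\rfloor}$ converges as well. $\square$

## IV. Rate of Convergence and the Critical Swarm Size

We show that the spread of the swarm decays exponentially below $\beta^*$ and grows exponentially above it. Let $\Phi^\zeta(t,s)$ be the transition matrix of $M-a\zeta Be_2'$, and put

$$R(\beta)=\sup\{u^\zeta(t):t\ge0,\ \zeta\in\mathcal C_\beta\}\ \ge0 .$$

**Lemma 6.** There is a $\lambda>0$, and for each $\beta$ a $K$, such that for all $\zeta\in\mathcal C_\beta$ and $s\le t$,

$$|\Phi^\zeta(t,s)|\le Ke^{-\lambda(t-s)},\qquad |z^\zeta(t)|\le K,\qquad\int_0^\infty|z^\zeta|^2\,dt\le K.$$

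**Proof.** Choose $\lambda$ with $|e^{Mt}|\le K_0e^{-2\lambda t}$. Gronwall's inequality gives

$$|\Phi^\zeta(t,s)|\le K_0\exp\Big(-2\lambda(t-s)+K_1\int_s^t|\zeta|\Big).$$

Since $\int\zeta^2\le2\beta/3$, we have $K_1\int_s^t|\zeta|\le\lambda(t-s)+K_1^2\beta/(6\lambda)$. This proves the first bound. The others follow from $z^\zeta(t)=a\int_0^t\Phi^\zeta(t,s)B\zeta(s)\,ds$ and Young's convolution inequality. $\square$

The next lemma rules out an interval of critical values. Its proof uses the standard device of restarting a path near the equilibrium [12].

**Lemma 7.** The function $R$ is strictly increasing. Consequently $R(\beta)<1$ for $\beta<\beta^*$, and $R(\beta)>1$ for $\beta>\beta^*$.

**Proof.** Fix $\beta$ and $\Delta>0$. By controllability, the system $\dot z=Mz+fB$ can be steered in unit time from $0$ to any point of norm at most $2\rho$, with $|f|+|z|\le K\rho$. For small $\rho$, the control $f/(a(1-u))$ produces this path in (7) at cost at most $\Delta$. Fix such a $\rho$.

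By Lemma 6, there is a $T_0$ such that, for each $\zeta\in\mathcal C_\beta$, every interval of length $T_0$ contains a time at which $|z^\zeta|\le\rho$.

Take $\zeta\in\mathcal C_\beta$ and $t\ge0$. Delaying the control if necessary, assume $t\ge T_0$. Choose $s\in[t-T_0,t]$ with $|z^\zeta(s)|\le\rho$. The vector $y=\Phi^\zeta(t,s)'e_2$ satisfies $|y|\ge c$, where $c>0$ depends only on $T_0$ and the coefficients.

Steer from $0$ to $z^\zeta(s)+\rho y/|y|$, and then apply $\zeta$ restricted to $[s,t]$. This costs at most $\beta+\Delta$ and ends with second coordinate $u^\zeta(t)+\rho|y|$. Hence $R(\beta+\Delta)\ge R(\beta)+\rho c$.

By (8), $R\le1$ on $[0,\beta^*)$ and $R\ge1$ on $(\beta^*,\infty)$. Strict monotonicity makes both inequalities strict. $\square$

The following two lemmas use the same comparison. The forcing in (9) is $a\zeta(H-u)$, so a path that is possible behind one lead is possible at no greater cost behind a larger lead.

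**Lemma 8.** Let $\beta<\beta^*$. There is a $T$ such that every cloud with all its controls in $\mathcal C_\beta$ satisfies $S(T)\le S(0)/4$, where $S(t)=\sup_\alpha|z^\alpha(t)|$.

**Proof.** Write $R=R(\beta)<1$. Fix $s\le t$ and let $m=\max_{[s,t]}H^+$. For a member $\alpha$ with control $\zeta$, define on $[s,t]$

$$\tilde\zeta=\zeta\,\frac{H-u^\alpha}{m-u^\alpha},$$

with $0/0=0$. Since $u^\alpha\le H\le m$, we have $|\tilde\zeta|\le|\zeta|$. Moreover $\dot z^\alpha=Mz^\alpha+a\tilde\zeta(m-u^\alpha)B$ on $[s,t]$. By linearity,

$$z^\alpha(t)=\Phi^{\tilde\zeta}(t,s)z^\alpha(s)+m\,z^{\tilde\zeta(s+\cdot)}(t-s).$$

Lemma 6 and the definition of $R$ now give

$$H(t)\le Rm+Ke^{-\lambda(t-s)}S(s),\qquad S(t)\le Km+Ke^{-\lambda(t-s)}S(s).\tag{10}$$

With $s=0$, the first inequality gives $\sup H^+\le KS(0)/(1-R)$. The second then gives $\sup S\le KS(0)$.

Put $h(s)=\sup_{t\ge s}H^+(t)$. By (10), $h(s+\tau)\le Rh(s)+Ke^{-\lambda\tau}S(0)$ for all $s,\tau\ge0$. Iteration gives $h(j\tau)\le K(R^j+e^{-\lambda\tau})S(0)$. Using (10) once more,

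$$S((j+1)\tau)\le K(R^j+e^{-\lambda\tau})S(0),$$

where $K$ does not depend on $j$, $\tau$, or the cloud. Take $j$ and $\tau$ large. $\square$

**Lemma 9.** Let $\beta>\beta^*$. There are $c,\mu>0$ with the following property. If a cloud has all its initial points in $\mathcal Y-\bar y$ and contains $(\mathcal Y-\bar y)\times\mathcal C_\beta$, then $H(t)\ge ce^{\mu t}$ for all $t\ge0$.

**Proof.** All constants below are uniform over such clouds. Each such cloud contains $(0,\zeta)$ for every $\zeta\in\mathcal C_\beta$.

*Step 1: the lead stays positive.* We have $H(0)=\Delta_0:=x_0-\bar x_0>0$. By Lemma 4(a), $H\ge\Delta_0/2$ on some interval $[0,s_0]$.

Given $t\ge s_0$, let $f(s)=\delta\,\mathrm{sgn}\,k(t-s)$ on $[0,s_0]$ and $f=0$ afterward. Let $z$ solve $\dot z=Mz+fB$, $z(0)=0$. For small $\delta>0$, independent of $t$, we have $|u|\le\Delta_0/4$ on $[0,s_0]$. For such $\delta$, decreased if necessary, the control equal to $f/(a(H-u))$ on $[0,s_0]$ and zero afterward lies in $\mathcal C_\beta$. Thus $z$ is a path of the cloud, and

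$$H(t)\ge u(t)=\delta\int_0^{s_0}|k(t-s)|\,ds.$$

The right side is continuous in $t$. It is positive because $k$ is analytic and not identically zero. So $H$ has a uniform positive lower bound on each bounded interval.

*Step 2: the lead is amplified.* By Lemma 7, there is a $\zeta\in\mathcal C_\beta$ for which $u^\zeta$ exceeds $1$ at some time. Let $z^*$ solve

$$\dot z^*=Mz^*+a\zeta(1-u^*)^+B,\qquad z^*(0)=0 .$$

If $u^*$ never exceeded $1$, then $z^*$ would solve (7) and equal $z^\zeta$, a contradiction. Hence $u^*(T)=1+\delta_1$ for some $T,\delta_1>0$.

Fix $t\ge0$ and let $m=\min_{[t,t+T]}H>0$. For $s\in[0,T]$ with $u^*(s)<1$, set

$$\hat\zeta(t+s)=\zeta(s)\,\frac{m(1-u^*(s))}{H(t+s)-mu^*(s)} .$$

Set $\hat\zeta=0$ at all other times. Then $|\hat\zeta(t+s)|\le|\zeta(s)|$, so $\hat\zeta\in\mathcal C_\beta$. Substitution in (9) shows that the path of $(0,\hat\zeta)$ vanishes up to time $t$ and equals $mz^*(s)$ at time $t+s$. Therefore

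$$H(t+T)\ge(1+\delta_1)\min_{[t,t+T]}H.\tag{11}$$

*Step 3: the lead grows exponentially.* Choose $\mu>0$ with $e^{\mu T}<1+\delta_1$. By Step 1, choose $c>0$ with $H(t)>ce^{\mu t}$ on $[0,T]$. If equality first occurred at some $t_1>T$, then (11) would give $H(t_1)\ge(1+\delta_1)ce^{\mu(t_1-T)}>ce^{\mu t_1}$. This is impossible. $\square$

We can now prove the main result.

**Theorem 10.** Assume (A1)–(A3), and consider the swarm (2)–(3).

(i) Let $0<\beta<\beta^*$. There are $C,c,\mu,\varepsilon_0>0$, not depending on $F$, with the following property. Suppose that $\varepsilon\le\varepsilon_0$, $1\le r\le e^{\beta/\varepsilon}$, and $x^*>x_0+C$. Then, with probability at least $1-e^{-c/\varepsilon}$, there is a point $X_\infty\le x_0+C$ such that, for all $i$ and $n$,

$$X^i_n\le X_\infty,\qquad |X^i_n-X_\infty|+|v^i_n|\le Ce^{-\mu\varepsilon n}.$$

(ii) Let $\beta>\beta^*$. There are a $C$, not depending on $F$, and a $K_F$ with the following property. With probability tending to one as $\varepsilon\to0$, uniformly in $r\ge e^{\beta/\varepsilon}$,

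$$F(\mathrm{Pg}_n)\le F(x^*-K_F\varepsilon)\quad\text{for all }n\ge C\varepsilon^{-1}\log(2+x^*-x_0).$$

In particular, the supremum of $|\mathrm{Pg}_n-x^*|$ over these $n$ tends to zero in probability.

**Proof.** (i) We work with the slope swarm and put $S_n=\max_i|z^i_n|$. Take $T$ from Lemma 8, and divide time into blocks of $N=\lfloor T/\varepsilon\rfloor+1$ steps. By (4), $S_{n+1}\le(1+K\varepsilon)S_n$. Within a block, $S_n$ therefore grows by at most a fixed factor $Q\ge1$.

Call a block *good* if its noise, shifted to start at time zero, satisfies the event of Lemma 5(a). Distinct blocks are good independently. Each fails to be good with probability at most $\pi=e^{-c_0/\varepsilon}$, where $c_0>0$ depends on the tolerance $\delta$.

Consider a good block. By homogeneity, normalize its initial spread to be $1$; the case of zero spread is trivial. Replace each control by a member of $\mathcal C_\beta$ within distance $\delta$. Lemmas 4 and 8 bound the final spread by

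$$(1+K\varepsilon)\big(\tfrac14+K\delta+K\eta_\varepsilon\big).$$

Fix $\delta$ so that this is at most $1/2$ for small $\varepsilon$. The bound holds for every configuration at the start of the block.

Define $\theta>0$ by $(2Q)^\theta=3/2$. If fewer than $\theta j$ of the first $j$ blocks are bad, then $S_{jN}\le(3/4)^jS_0$. The probability that this condition fails for some $j\ge1$ is at most

$$\sum_{j\ge1}2^j\pi^{\theta j}\le e^{-c/\varepsilon}$$

for a suitable $c>0$ and small $\varepsilon$. Outside this event, $S_n\le Ke^{-\mu\varepsilon n}$ for all $n$, with some $\mu\in(0,\gamma/2]$ independent of $\varepsilon$.

Since $0\le A^i_n\le2bS_n$, the recursion (3) gives $v^i_n\le Ke^{-\mu\varepsilon n}$ and $0\le X^i_{n+1}-X^i_n\le K\varepsilon e^{-\mu\varepsilon n}$. The positions thus increase to limits at the stated rate. The limits agree because $S_n\to0$, and the common limit is at most $x_0+C$. If $x^*>x_0+C$, Lemma 2 transfers these conclusions to the swarm (2)–(3).

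(ii) Take $c,\mu$ from Lemma 9, and define $T$ by $ce^{\mu T}=2(x^*-\bar x_0)$. Then $0<T\le C\log(2+x^*-x_0)$.

Adjoin $(\mathcal Y-\bar y)\times\mathcal C_\beta$ to the empirical cloud. Lemma 9 applies to the enlarged cloud. By Lemma 5(b), its $d_T$-distance from the empirical cloud tends to zero in probability, uniformly in $r\ge e^{\beta/\varepsilon}$. By Lemma 4, with probability tending to one,

$$H_{\lfloor t/\varepsilon\rfloor}\ge\tfrac34ce^{\mu t}\qquad(0\le t\le T).$$

On this event, (5) shows that $\bar x_n\ge\bar x_0$ for $n\le T/\varepsilon$. Hence $G_{\lfloor T/\varepsilon\rfloor}>x^*$.

The velocities and the spread are bounded on this time interval, so each increment of $G_n$ is at most $K_F\varepsilon$. Let $n_1$ be the first time that $G_n>x^*$. By Lemma 2,

$$\mathrm{Pg}_{n_1-1}=G_{n_1-1}\in[x^*-K_F\varepsilon,\,x^*].$$

Since $F(\mathrm{Pg}_n)$ is nonincreasing, the stated bound follows. By (A3), the sublevel sets $\{F\le F(x^*-K_F\varepsilon)\}$ shrink to $x^*$. $\square$

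## V. Explicit Bounds and Examples

We first describe the constant $\beta^*$. Write $\sigma=\gamma+\vartheta a$.

**Theorem 11.**

(a) $\displaystyle\beta^*\ge\frac{3\sigma}{4a(\kappa+\vartheta\gamma+\vartheta^2a)}>0$.

(b) $\beta^*<\infty$ if and only if $\vartheta b+2\sqrt{\kappa b}>\gamma$.

(c) For fixed $\gamma,b,\vartheta$, $\displaystyle\lim_{\kappa\to\infty}\kappa\beta^*=\frac{12\sigma}{a}\log\frac54$.

**Proof.** (a) Suppose $u^\zeta(t)=1$, and let $m=\max_{[0,t]}|u^\zeta|\ge1$. Since $u^\zeta=k*(a\zeta(1-u^\zeta))$, we have $m\le a\|k\|_2\|\zeta\|_2(1+m)$. Hence $J(\zeta)\ge3/(8a^2\|k\|_2^2)$. Plancherel's identity and (6) give $\|k\|_2^2=(\kappa+\vartheta\gamma+\vartheta^2a)/(2a\sigma)$.

(b) Put $V=p+a/\gamma$, $L=1-u$, $h=a(1+\zeta)\in[0,b]$, and $\nu=a(\kappa+\vartheta\gamma)/\gamma$. Then (7) becomes

$$\dot V=-\gamma V+hL,\qquad\dot L=\nu-\kappa V-\vartheta hL,\qquad (V,L)(0)=(a/\gamma,1).$$

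Suppose first that $\vartheta b+2\sqrt{\kappa b}\le\gamma$. Let $\rho=\sqrt{b/\kappa}$ and $D=\rho L-V+\nu/\kappa$. Then $D(0)>0$, and

$$\dot D=-(\gamma-\kappa\rho)D+\big[\gamma\rho-\kappa\rho^2-h(1+\vartheta\rho)\big]L+\gamma\nu/\kappa,\qquad\dot L=\kappa D-(\kappa\rho+\vartheta h)L.$$

The bracket is at least $\rho(\gamma-2\sqrt{\kappa b}-\vartheta b)\ge0$. Thus $D>0$ up to the first zero of $L$. On that interval $\dot L\ge-(\kappa\rho+\vartheta b)L$, so $L$ has no zero. Hence $\beta^*=\infty$.

In the opposite case, choose $h_1\in(0,b)$ with $\vartheta h_1+2\sqrt{\kappa h_1}>\gamma$. Consider the system with $h=h_1$ and $\nu=0$, started at $(0,1)$. While $L>0$, the ratio $y=V/L$ satisfies

$$\dot y=\kappa y^2+(\vartheta h_1-\gamma)y+h_1\ge c(1+y^2)\qquad(y\ge0)$$

for some $c>0$. So $L$ reaches zero in finite time, with $V>0$, and then becomes negative.

In the original system, hold $h$ at a small value $h_0>0$ until the state is within distance one of the stable equilibrium $(a/\gamma,a/h_0)$. Then switch to $h_1$. As $h_0\to0$, the subsequent path multiplied by $h_0/a$ converges to the path just considered. Hence $L$ crosses zero for small $h_0$. The cost is finite because $h_0,h_1\in(0,b)$.

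(c) Let $g=(a\kappa)^{-1/2}$, $s=t/g$, and $y=g\kappa p$. Equation (7) becomes

$$\frac{du}{ds}=y+g\vartheta a\,[-u+\zeta(1-u)],\qquad\frac{dy}{ds}=-u-g\gamma y+\zeta(1-u).\tag{12}$$

Let $j_g$ be the infimum of $\int I(\zeta)\,ds$ over controls that reach $u=1$. Then $\kappa\beta^*=j_g/(ag)$, so we must show that $j_g/g\to12\sigma\log(5/4)$ as $g\to0$.

*Lower bound.* Fix $\theta\in(0,1)$. Put $E=u^2+y^2$ and $\psi(E)=12\theta\sigma\log(1+E/4)$. Let $\psi_1=d\psi/dE$, and define

$$f=\tfrac23\psi_1^2(1-u)^2y^2-2\psi_1(\gamma y^2+\vartheta au^2).$$

On the circle $u^2+y^2=E$, the average of $(1-u)^2y^2$ is $\frac E2(1+\frac E4)$. The average of $f$ is therefore $\bar f=-(1-\theta)\sigma\psi_1E$.

Let $\mathcal D=y\partial_u-u\partial_y$. A homogeneous polynomial minus its circular average is $\mathcal D$ of a homogeneous polynomial of the same degree. The function $f$ is a sum of monomials of degrees $2$ to $4$, with coefficients smooth in $E$. Hence there is a smooth $\phi$, vanishing to second order at the origin, with $\mathcal D\phi=\bar f-f$.

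Set $W=g\psi(E)+g^2\phi$. Along (12), while $E\le1$,

$$\frac{dW}{ds}=\zeta\ell+g^2\big[\mathcal D\phi-2\psi_1(\gamma y^2+\vartheta au^2)\big]+O(g^3E),\qquad \ell=2g\psi_1(1-u)y+O(g^2\sqrt E).$$

Using $\zeta\ell\le I(\zeta)+\ell^2/6$, we obtain

$$\frac{dW}{ds}\le I(\zeta)+g^2\bar f+O(g^3E)\le I(\zeta)$$

for small $g$. A path reaches $E=1$ no later than it reaches $u=1$. Thus $j_g\ge12\theta\sigma g\log(5/4)-O(g^2)$. Let $g\to0$ and then $\theta\to1$.

*Upper bound.* Fix $\eta>0$ and $m_1>1$. Let $m(\tau)=\eta(e^{\sigma\tau/2}-1)$, and define $\tau_1$ by $m(\tau_1)=m_1$. For $s\le\tau_1/g$, use

$$\zeta(s)=g\,\omega(gs)\cos s\,\big(1-m(gs)\sin s\big),\qquad\omega=\frac{2\dot m+\sigma m}{1+m^2/4}.$$

Write $u=U\sin s+Z\cos s$ and $y=U\cos s-Z\sin s$. By (12), $(U,Z)$ solves a linear system whose coefficients are $O(g)$. In the time $\tau=gs$, its average over the phase $s$ is

$$\dot U=-\frac\sigma2U+\frac\omega2\Big(1+\frac{mU}4\Big),\qquad\dot Z=-\Big(\frac\sigma2+\frac{\omega m}8\Big)Z .$$

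The solution from the origin is $(m,0)$. The first-order averaging theorem [14, Chapter 2] states that the exact and averaged solutions differ by $O(g)$ on $[0,\tau_1/g]$. So, for small $g$, $u$ exceeds $1$ during the last period.

Since $\zeta=O(g)$ and $I(\zeta)\sim\frac32\zeta^2$, the cost divided by $g$ tends to

$$\frac34\int_0^{\tau_1}\frac{(2\dot m+\sigma m)^2}{1+m^2/4}\,d\tau\le12\sigma\log\Big(1+\frac{m_1^2}4\Big)+\frac34\sigma^2\eta^2\tau_1 .$$

Here we used $(2\dot m+\sigma m)^2=8\sigma m\dot m+\sigma^2\eta^2$. As $\tau_1=O(\log(1/\eta))$, letting $\eta\to0$ and then $m_1\to1$ completes the proof. $\square$

**Example 12.** For algorithm (1), scaled as in Remark 1, we have $\kappa=1$ and $\vartheta=0$. The threshold is finite exactly when $4b>\gamma^2$. When $\vartheta=0$, rescaling $p$ shows that $\beta^*$ depends on $\kappa$ and $b$ only through $\kappa b$. Thus $b\beta^*\to24\gamma\log(5/4)$ as $b\to\infty$. Since $(1-w)/c_2=\gamma/(\varepsilon b)$, the critical swarm size is

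$$r=(5/4)^{(24+o(1))(1-w)/c_2},$$

where first $\varepsilon\to0$ and then $b\to\infty$.

The next result gives a weaker exponent than Theorem 10, but it applies at a given step size. Put $Q_\varepsilon=\mathrm{Id}+\varepsilon M_\varepsilon$, $k_n=e_2'Q_\varepsilon^nB_\varepsilon$, and $\Gamma_\varepsilon=\varepsilon\sum_{n\ge0}k_n^2$. In the theorem and its proof, constants may depend on $\varepsilon$ and $r$.

**Theorem 13.** Suppose $Q_\varepsilon$ has spectral radius less than one and, for some even integer $q\ge2$,

$$\Theta:=\tfrac13(q-1)a^2\varepsilon\Gamma_\varepsilon(1+r^{1/q})^2<1.$$

Then the slope swarm converges almost surely to a single point $X_\infty$, and $C:=E(X_\infty-x_0)^+<\infty$. For every $F$ satisfying (A3), the swarm (2)–(3) converges to a point other than $x^*$ with probability at least $1-C/(x^*-x_0)$.

**Proof.** Let $\zeta$ be uniform on $(-1,1)$ and independent of a pair $(U,Z)$ of bounded random variables. We use the following version of Rio's martingale inequality [15]:

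$$\|U+\zeta Z\|_q^2\le\|U\|_q^2+\tfrac{q-1}3\|Z\|_q^2.\tag{13}$$

To prove it, note that

$$\binom q{2j}\frac1{2j+1}=\binom{q/2}j\frac{(q-1)(q-3)\cdots(q-2j+1)}{3\cdot5\cdots(2j+1)}\le\binom{q/2}j\Big(\frac{q-1}3\Big)^j.$$

Expanding the power gives $E[(U+\zeta Z)^q\mid U,Z]\le(U^2+\frac{q-1}3Z^2)^{q/2}$. Minkowski's inequality in $L^{q/2}$ then gives (13).

By (4),

$$u^1_n=e_2'Q_\varepsilon^nz^1_0+\varepsilon a\sum_{j<n}k_{n-1-j}\,\zeta^1_j(H_j-u^1_j).$$

Let $m_n=\|u^1_n\|_q$. By exchangeability, $\|H_n-u^1_n\|_q\le(1+r^{1/q})m_n$. Applying (13) to one summand at a time gives

$$m_n^2\le K\varrho^n+\sum_{j<n}\pi_{n-1-j}\,m_j^2 .$$

Here $\varrho<1$, and the nonnegative $\pi_n$ decay geometrically and have sum $\Theta$. Choose $s>1$ with $s\varrho<1$ and $\sum_ns^{n+1}\pi_n<1$. Multiplying by $s^n$ and summing shows that $\sum_ns^nm_n^2<\infty$. Hence $E\sum_n(G_n-X^i_n)<\infty$ for each $i$.

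Summing (3) gives

$$X^i_n\le X^i_0+\frac{\kappa_\varepsilon}\gamma v^i_0+\Big(\frac{\kappa_\varepsilon}\gamma+\vartheta_\varepsilon\Big)\varepsilon b\sum_{j\ge0}(G_j-X^i_j).$$

So the positions increase to integrable limits. These limits agree because $G_n-X^i_n\to0$. The last claim follows from Markov's inequality and Lemma 2. $\square$

**Example 14.** The simulations in [1] use $\varepsilon=0.01$, $\gamma=0.271$, $\kappa=\vartheta=1$, and $b=1.5$. We take these values, with exact records and without the Gaussian noise that [1] adds to the attractors. Theorem 11 gives $1/2<\beta^*<\infty$.

To apply Theorem 13, let

$$P=\begin{pmatrix}0.54&0.14\\0.14&0.55\end{pmatrix}.$$

To five decimal places,

$$M'P+PM+\varepsilon M'PM+e_2e_2'=-\begin{pmatrix}0.00754&0.00173\\0.00173&0.02729\end{pmatrix},$$

which is negative definite. Thus $Q_\varepsilon'PQ_\varepsilon-P\prec-\varepsilon e_2e_2'$. It follows that $Q_\varepsilon$ is stable, and telescoping gives $\Gamma_\varepsilon\le B'PB=1.37$.

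Take $q=40$ and $r\le10^{13}$. Then $r^{1/q}<2.12$, so

$$\Theta\le13\times0.5625\times0.01\times1.37\times3.12^2<0.98.$$

Every such swarm has finite expected range on an infinite slope. On $F(x)=(x-x^*)^2$, it misses the minimizer with probability tending to one as $x^*\to\infty$.

## VI. Further Remarks

Theorem 10 does not contradict the theorems of [1], which concern collapse under a different model of the attractors. It shows what is needed to turn collapse into optimization with exact records, when the minimizer may lie far from the initial swarm. In the setting (A1)–(A3), no fixed choice of coefficients lets a swarm of subexponential size do so as $\varepsilon\to0$. The cognitive coefficient $b_1$ has no effect on the threshold.

The lower bound carries over to $\mathbb R^D$ for costs that depend only on the first coordinate. With the usual coordinatewise updates, the first coordinates then form the scalar swarm studied here.

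We have not settled the critical case $\varepsilon\log r\to\beta^*$, and we have not treated uphill initial velocities. For general costs in several dimensions, the leader must be favorable in several coordinates at once. The corresponding critical size remains to be found.
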